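\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\operatorname{O}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\optmd}{\operatorname{md}^*}
\newcommand{\clus}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kcmax}{\textsl{$k$-KinClust1D-MD}}
\newcommand{\gp}{\textsc{GreedyPartition}}
\newcommand{\bsearch}{\textsc{$k$-clusteringBS$_{\eps}$}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{A short proof for max-diameter kinetic clustering on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
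In max-diameter kinetic clustering on the line, $n$ points move with constant
velocities during a time interval and must be split into $k<n$ clusters. The
goal is to minimize the largest area spanned by the trajectories of a cluster.
Fernandes and Oshiro obtained a $(2.71+\eps)$-approximation for this problem.
We give a short proof of their theorem, in which an elementary integral
identity replaces the geometric arguments. The proof gives the ratio
$2.65+\eps$ for their algorithm, and the ratio $2.65$ for a variant that uses
$\Oh(n^2\log n)$ arithmetic operations.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When the points to be clustered are in motion, a partition that is good at one
instant can be poor at another. One may update the partition as time passes, or
choose a single partition and judge it over the whole motion. This note is
about a problem of the second kind.

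Har-Peled~\cite{HP04} considered points whose coordinates are polynomials in
time, a model due to Atallah~\cite{Ata85}. He showed that one fixed clustering,
with more than $k$ clusters, can compete with the best $k$-center solution at
every instant. Durocher and Hassan~\cite{DH20} studied entities given by
sequences of time-stamped positions. They judged a clustering by its worst
instant, and proved NP-hardness results that hold even on the line.

Fernandes and Oshiro~\cite{FO16} considered points moving on the line with
constant velocities, and took as the diameter of a cluster the area spanned by
its trajectories. For minimizing the maximum diameter, they proved that a
greedy procedure combined with a binary search is a
$((4+\sqrt2)/2+\eps)$-approximation for every $\eps>0$
\cite[Theorem~4.8]{FO16}.\footnote{Statement numbers and comparisons refer to
the arXiv version of~\cite{FO16}. That paper also studies the sum of the
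diameters, which we do not treat.} Their analysis bounds a greedy cluster at
the middle of the time interval by a dissection argument, and at the two ends
by separate estimates. It then uses convexity to enclose the cluster in a
polygon, whose area gives the ratio. We know of no other proof of this theorem.

Our proof needs none of these geometric steps. One integral identity bounds the
gap between two trajectories at every instant, and the area bound follows by
integration. For the same problem and the same algorithm, we obtain the ratio
$\rho+\eps$, where
\[
  \rho \ = \ \frac{3+\sqrt2+\ln(1+\sqrt2)}{2} \ = \ 2.6477\ldots
  \ < \ \frac{4+\sqrt2}{2} \ = \ 2.7071\ldots
\]
Searching only among pairwise distances removes the $\eps$.

The greedy procedure and the idea of exploiting a leftmost trajectory are due
to Fernandes and Oshiro. So is the argument that counts the greedy clusters,
which follows the bottleneck method of Hochbaum and Shmoys~\cite{HS86}. The
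search among pairwise distances also comes from that method. Our identity
evaluates a polynomial by integrating it against a sign function. This is a
standard device for Nikolskii inequalities in approximation theory (see, for
instance, \cite[Section~4]{DGT19}), and only its use for this problem is new.
The proofs below do not rely on any cited result.

Section~\ref{sec:model} fixes the notation and states the problem.
Section~\ref{sec:max} proves the approximation ratios, and then shows that
$\rho$ is the best constant for the greedy procedure. Section~\ref{sec:final}
has some closing remarks.

\section{The kinetic model and the problem}
\label{sec:model}

We scale time to the interval $[0,1]$ and identify a moving point with its
\emph{trajectory}, an affine function $x(t)=x(0)+vt$. Let $S$ be a set of $n$
trajectories. Its subsets are called \emph{clusters}, and a
\emph{$k$-clustering} is a partition of $S$ into at most $k$ nonempty clusters.
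The \emph{diameter} of a nonempty cluster $C$ is
\[
  \diam(C) \ = \ \int_0^1\Bigl(\max_{x\in C}x(t)-\min_{x\in C}x(t)\Bigr)\dd t,
\]
and $\md(\clus)$ is the largest diameter of a cluster in a clustering $\clus$.
For $k\geq n$ the partition into singletons is optimal, so we assume throughout
that $1\leq k<n$.

\begin{prob}[\kcmax]
Given $S$ and $k$, minimize $\md(\clus)$ over all $k$-clusterings $\clus$
of~$S$.
\end{prob}

We write $\optmd(S,k)$ for the minimum. In statements about running time, the
initial positions and the velocities are rational numbers.

For an affine function $f$, let $\norm{f}=\int_0^1|f(t)|\dd t$. The
\emph{distance} between trajectories $x$ and $y$ is
$\norm{x-y}=\diam(\{x,y\})$. Directly from the definitions,
\begin{equation}\label{eq:pair}
  \norm{x-y}\ \leq\ \diam(C)\qquad\text{for all } x,y\in C.
\end{equation}
A distance takes $\Oh(1)$ arithmetic operations to compute. Indeed, with
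$p=f(0)$ and $q=f(1)$, the value of $\norm{f}$ is $|p+q|/2$ if $pq\geq0$, and
$(p^2+q^2)/(2|p-q|)$ otherwise.

\section{Minimizing the maximum diameter}
\label{sec:max}

The \emph{leftmost} trajectory of a set is the one with the smallest position
at time $0$, with ties going to the smallest position at time $1$. Here is the
greedy procedure of~\cite{FO16}, for a threshold $D\geq0$. It uses $\Oh(n^2)$
arithmetic operations.
\begin{tabbing}
  \qquad\=\qquad\=\qquad\=\kill
  \gp$(S,D)$ \+\\
  \textbf{while} $S\neq\emptyset$ \textbf{do} \+\\
  $s\gets$ the leftmost trajectory of $S$\\
  output the cluster $C=\{x\in S : \norm{x-s}\leq D\}$\\
  $S\gets S\setminus C$
\end{tabbing}
We call $s$ the \emph{leader} of $C$.

\subsection{The diameter of a greedy cluster}

For $t\in[0,1]$, put
\[
  M(t)\ =\ |u|+\sqrt{1+u^2},\qquad\text{where } u=2t-1.
\]

\begin{lemma}\label{lemma:point}
For every affine function $f$ and every $t\in[0,1]$, we have
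$|f(t)|\leq M(t)\norm{f}$.
\end{lemma}
\begin{proof}
Write $f(\tau)=\alpha+\beta(2\tau-1)$. For any $c\in[-1,1]$ and $z=(1-c)/2$,
\begin{equation}\label{eq:identity}
  \int_z^1 f(\tau)\dd\tau-\int_0^z f(\tau)\dd\tau
  \ =\ c\,\alpha+\frac{1-c^2}{2}\,\beta .
\end{equation}
The equation $1-c^2=2uc$ has the roots $-u\pm\sqrt{1+u^2}$, whose absolute
values are $M(t)$ and $1/M(t)$. Take a root $c$ with $|c|=1/M(t)\leq1$. Then
the right side of~\eqref{eq:identity} equals $c(\alpha+\beta u)=cf(t)$, while
the left side is at most $\norm{f}$ in absolute value.
\end{proof}

\begin{lemma}\label{lemma:area}
Every cluster $C$ output by \gp$(S,D)$ has $\diam(C)\leq\rho D$.
\end{lemma}
\begin{proof}
Let $s$ be the leader of $C$, let $x\in C$, and put $f=x-s$. Then $f(0)\geq0$
and, by Lemma~\ref{lemma:point}, $|f(t)|\leq M(t)D$. In particular,
$|f(1/2)|\leq D$. Since $f(t)=2t\,f(1/2)+(1-2t)f(0)$, we get
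\begin{alignat*}{2}
  -2tD\ &\leq\ f(t)\ \leq\ M(t)D &\qquad&\text{for } t\leq 1/2,\\
  -M(t)D\ &\leq\ f(t)\ \leq\ 2tD &&\text{for } t\geq 1/2.
\end{alignat*}
So at time $t$ all points of $C$ lie in one interval of length $(2t+M(t))D$,
and
\[
  \diam(C)\ \leq\ D\int_0^1\bigl(2t+M(t)\bigr)\dd t
  \ =\ D\Bigl(\frac32+\int_0^1\sqrt{1+u^2}\dd u\Bigr)\ =\ \rho D. \qedhere
\]
\end{proof}

To recover the ratio of~\cite{FO16}, one need not evaluate the last integral.
The inequality $\sqrt{1+u^2}\leq1+u^2/2$ already gives
$\rho\leq 8/3<(4+\sqrt2)/2$.

\subsection{The approximations}

Call $D$ \emph{feasible} if \gp$(S,D)$ outputs at most $k$ clusters. Let
$D_1<\dots<D_N$ be the values taken by the distance between two distinct
trajectories of~$S$.

\begin{lemma}\label{lemma:feasible}
There is a $D^*\in\{D_1,\dots,D_N\}$ such that $D^*\leq\optmd(S,k)$ and every
$D\geq D^*$ is feasible.
\end{lemma}
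\begin{proof}
Fix an optimal $k$-clustering. Let $D^*$ be the largest distance between two
distinct trajectories that share a cluster in it. Such a pair exists because
$k<n$, and $D^*\leq\optmd(S,k)$ by~\eqref{eq:pair}. Any two leaders chosen by
\gp$(S,D)$ are at distance greater than $D$. For $D\geq D^*$ they therefore lie
in different optimal clusters, so there are at most $k$ leaders.
\end{proof}

The algorithm of Fernandes and Oshiro looks for a small feasible threshold by
bisection.
\begin{tabbing}
  \qquad\=\qquad\=\qquad\=\kill
  \bsearch$(S,k)$ \+\\
  $a\gets0$, \quad $b\gets\diam(S)$, \quad $\delta\gets 2\eps D_1/(4+\sqrt2)$\\
  \textbf{while} $b-a>\delta$ \textbf{do}\\
  \> $D\gets(a+b)/2$\\
  \> \textbf{if} $D$ is feasible \textbf{then} $b\gets D$ \textbf{else} $a\gets D$\\
  \textbf{return} \gp$(S,b)$
\end{tabbing}

\begin{thm}\label{thm:main}
For every $\eps>0$, \bsearch{} is a polynomial-time $(\rho+\eps)$-approximation
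for \kcmax{}. In particular, it is a $((4+\sqrt2)/2+\eps)$-approximation.
\end{thm}
\begin{proof}
Initially $b\geq D^*$, by~\eqref{eq:pair}. So Lemma~\ref{lemma:feasible} shows
that $b$ is feasible and $a\leq D^*$ throughout. Hence the output $\clus$ is a
$k$-clustering, and $b\leq D^*+\delta$ at the end. As
$\rho\delta\leq\eps D_1\leq\eps D^*$, Lemma~\ref{lemma:area} gives
\[
  \md(\clus)\ \leq\ \rho b\ \leq\ (\rho+\eps)D^*\ \leq\ (\rho+\eps)\optmd(S,k).
\]
The polygonal areas $\diam(S)$ and $D_1$ are positive rationals computable in
polynomial time. Thus, for fixed $\eps$, the number of iterations,
$\max\{0,\lceil\log_2(\diam(S)/\delta)\rceil\}$, is polynomial in the input
size.
\end{proof}

This completes the proof of \cite[Theorem~4.8]{FO16}. The $\eps$ arises there
because no short list of candidates for $\optmd(S,k)$ is available. However,
the search only has to reach $D^*$, for which we do have such a list.

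\begin{thm}\label{thm:noeps}
There is a $\rho$-approximation for \kcmax{} that uses $\Oh(n^2\log n)$
arithmetic operations and comparisons.
\end{thm}
\begin{proof}
Sort the distances and bisect on their indices. That is, start with $i=0$ and
$j=N$. While $j-i>1$, let $\ell=\lfloor(i+j)/2\rfloor$, and set $j\gets\ell$ if
$D_\ell$ is feasible and $i\gets\ell$ otherwise. Put $D_0=0$. By
Lemma~\ref{lemma:feasible}, $D_j$ is feasible and $D_i<D^*$ throughout. At the
end $j=i+1$, so $D_j\leq D^*$, because $D^*$ is in the list. By
Lemma~\ref{lemma:area}, \gp$(S,D_j)$ outputs a $k$-clustering of maximum
diameter at most $\rho D^*\leq\rho\optmd(S,k)$. The work consists of sorting
$\Oh(n^2)$ numbers and making $\Oh(\log n)$ calls to \gp.
\end{proof}

\subsection{Tightness of the analysis}

The next result is not needed for the theorems above. It shows that the short
analysis loses nothing, however the threshold is chosen.

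\begin{thm}\label{thm:tight}
For every $0<r<\rho$, there is an instance $(S,k)$ such that, for every
feasible $D$, \gp$(S,D)$ outputs a cluster of diameter greater than
$r\optmd(S,k)$.
\end{thm}
\begin{proof}
Let $g(\tau)=2\tau$ and, for $z\in[0,1]$, let
$f_z(\tau)=2(z-\tau)/(z^2+(1-z)^2)$. All these functions have norm $1$, and
$f_0=-g$. Given $t\neq1/2$, choose $c$ and $z$ as in the proof of
Lemma~\ref{lemma:point}, and note that $c$ has the sign of $2t-1$. For $f=f_z$,
the left side of~\eqref{eq:identity} is $-1$, so $f_z(t)=-1/c$. This equals
$M(t)$ if $t<1/2$ and $-M(t)$ if $t>1/2$. Thus $f_z(t)$ differs by $2t+M(t)$
from $f_0(t)$ or from $g(t)$.

Let $F_m=\{0,g,f_{1/m},f_{2/m},\dots,f_1\}$. Since $f_z(\tau)$ is uniformly
continuous in $(z,\tau)\in[0,1]^2$, the previous paragraph gives
$\liminf_{m\to\infty}\diam(F_m)\geq\int_0^1(2t+M(t))\dd t=\rho$. Fix $m$ with
$\diam(F_m)>r$.

Put $k=2|F_m|$, and let $S$ consist of $F_m$ and the $k$ constant trajectories
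$2,3,\dots,k+1$. Pairing up consecutive constants and leaving the members of
$F_m$ as singletons shows that $\optmd(S,k)\leq1$. Each of these $k$ constants
is at distance at least $1$ from every other trajectory. So for $D<1$ each
forms a greedy cluster by itself, and $D$ is not feasible. For $D\geq1$, the
first leader is the trajectory $0$, and its cluster contains~$F_m$.
\end{proof}

\section{Final comments}
\label{sec:final}

The estimates used in~\cite{FO16} are those in the proof of
Lemma~\ref{lemma:area} at the instants $0$, $1/2$, and $1$, where $M$ takes the
values $1+\sqrt2$, $1$, and $1+\sqrt2$. The constant $(4+\sqrt2)/2$ is what the
trapezoidal rule with these three nodes gives for $\int_0^1(2t+M(t))\dd t$.
This explains why treating all instants alike also improves the ratio.

By Theorem~\ref{thm:tight}, a ratio below $\rho$ requires a change in how the
clusters are formed. We do not know whether such a ratio can be achieved in
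polynomial time when $k$ is part of the input.

\end{document}
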